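# State error estimates for unregularized sparse control problems with measurable coefficients and on nonconvex domains

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Galerkin approximations of a box constrained semilinear elliptic control problem whose cost has no Tikhonov term and may contain an $L^1$ term. We assume quadratic growth of the cost in the state, and either bounded discrete states or global Lipschitz bounds on the nonlinearities. Nothing is assumed about the structure of the optimal control. For measurable coefficients, Lipschitz domains and arbitrary control meshes of size $h$, the $L^2$ error of the states is $O(h+\eta_h)$, where $\eta_h$ is the energy norm approximation error of the state space. In the smooth convex case this raises the known order $1/2$ to $1$. For linear elements on quasi-uniform meshes, order $1$ persists on nonconvex Lipschitz polytopes in two cases: with the $L^1$ term and Lipschitz coefficients, and without it for the Laplacian in the plane with $L^p$ data, $p>2$. Control estimates follow under a measure condition on the adjoint state. Finally, for a linear-quadratic problem with bounded targets in dimension $n$, every deterministic method using $N$ linear functionals of the target has worst case error at least $cN^{-1/n}$.

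**Keywords** optimal control · sparse controls · measurable coefficients · nonconvex domains · error estimates

**Mathematics Subject Classification (2020)** 35J61 · 49K20 · 49M25 · 65N15

## 1 Introduction

This paper deals with the discretization of distributed control problems whose cost has no Tikhonov term and possibly contains the sparsity term $\mu\|u\|_{L^1(\Omega)}$. The starting point is the work of Casas and Mateos [5], who consider a convex $C^{1,1}$ domain, Lipschitz coefficients and quasi-uniform meshes. Under a second order sufficient condition, they prove that the optimal states converge in $L^2(\Omega)$ with order $h^{1/2}$ [5, Theorem 7]. If the adjoint state also satisfies the measure condition (6.1) with exponent $\gamma$, they obtain $h^{\gamma^2}$ for the controls and $h^{\gamma(1+\gamma)/2}$ for the states [5, Theorem 9].

The closest later work known to us is due to Jork [13]. With the same regularity of the domain, coefficients and meshes, he works under weaker growth conditions and raises the control order to $h^\gamma$. For bang-bang controls whose switching set satisfies an additional regularity hypothesis he obtains better orders, among them $h^{2\gamma/(1+\gamma)}$ for the controls. Bilinear problems with $\gamma=1$ are treated in [6]. For the variational discretization, where the control is not discretized, see [8,10]. Rough coefficients are studied in [7] for regularized problems.

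We assume quadratic growth in the state, which follows from the second order condition of [5], and the boundedness condition (A4) on the discrete problem. Let $\eta_h$ be the energy norm approximation error of the discrete state space. Our results are the following.

1. For measurable coefficients, any Lipschitz domain and any control mesh, the state error is $O(h+\eta_h)$; see Theorem 1. It is therefore $O(h)$ in the setting of [5], and also for rough coefficients if a suitable multiscale state space is used.
2. For linear elements on a polytope, the bound improves to $O(h+\eta_h^2)$ if $\mu>0$ and the coefficients are Lipschitz near the switching set; see Theorem 2.
3. On nonconvex Lipschitz polytopes the order $h$ holds without mesh grading if $\mu>0$ and the coefficients are Lipschitz. For $\mu=0$ it holds for the Laplacian on polygons with $L^p$ data, $p>2$; see Theorem 3.

Under (6.1), the order $h$ in these results comes with the order $h^{2\gamma/(1+\gamma)}$ for the controls, without any regularity of the switching set; see Theorem 4. Theorem 5 shows, for a model problem with bounded targets, that higher order elements, adaptivity or postprocessing cannot improve the first order in the worst case. For $\mu=0$ on nonconvex three-dimensional polyhedra, we do not prove the order $h$ on quasi-uniform meshes.

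The key point is that averaging the optimal control over cells of diameter $h$ increases the cost by only $O(h^2)$. Second order effects of this kind are known for ordinary differential equations with regular data; see Veliov [20]. Here the adjoint state is merely Hölder continuous, and we use Kato's inequality up to the boundary, cf. [2], together with Harnack's inequality. On nonconvex domains we adapt two known ideas. Pieper and Vexler [16] exploit that sparse measure valued controls stay away from the boundary. Apel, Mateos, Pfefferer and Rösch [1] observe, for Dirichlet control, that at a reentrant corner either the leading singularity of the adjoint state is absent or it activates a control constraint.

Section 2 contains the assumptions and the basic estimate for rough equations. Optimality conditions are discussed in Section 3 and the discretization in Section 4. States and controls are estimated in Sections 5 and 6, and the lower bound is proved in Section 7. A local energy estimate is deferred to Appendix A.

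## 2 Assumptions and auxiliary results

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded Lipschitz domain with boundary $\Gamma$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. Given real numbers $\alpha<\beta$ and $\mu\ge0$, the problem is

$$\min_{u\in U_{\rm ad}}J(u)=\int_\Omega L(x,y_u)\,dx+\mu\|u\|_{L^1(\Omega)},\tag{P}$$

where $U_{\rm ad}=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\text{ a.e.}\}$ and

$$Ay_u+f(x,y_u)=u\ \text{ in }\Omega,\qquad y_u=0\ \text{ on }\Gamma.\tag{2.1}$$

Both $f$ and $L$ are Carathéodory functions of class $C^1$ in $y$. The following hypotheses are in force throughout.

**(A1)** $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)$, where the $a_{ij}$ are measurable, $|a_{ij}|\le\Lambda_A$, and $\sum a_{ij}\xi_i\xi_j\ge\lambda_A|\xi|^2$ with $\lambda_A>0$.

**(A2)** $f(\cdot,0)\in L^2(\Omega)$. For every $M>0$ there is $C_M$ such that, for a.e. $x$, the function $f_y(x,\cdot)$ is $C_M$-Lipschitz on $[-M,M]$ and takes values in $[0,C_M]$ there.

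**(A3)** $L(\cdot,0)\in L^1(\Omega)$, $L_y(\cdot,0)\in L^2(\Omega)$, and $L_y(x,\cdot)$ is $C_M$-Lipschitz on $[-M,M]$ for a.e. $x$.

These hypotheses are weaker than those of [5]. Put $a(y,z)=\sum_{i,j}\int a_{ij}\partial_iy\,\partial_jz\,dx$. For $z\in H_0^1(\Omega)$, the equations $Az=g$ and $A^*z=g$ mean $a(z,v)=(g,v)$ and $a(v,z)=(g,v)$, respectively, for all $v\in H_0^1(\Omega)$.

For $g\in L^2(\Omega)$ their solutions belong to $C^{0,\theta}(\bar\Omega)$ for some $\theta>0$ [11, Theorems 8.16 and 8.29]. It is standard that (2.1) is uniquely solvable and that $\{y_u:u\in U_{\rm ad}\}$ is bounded in $H_0^1(\Omega)\cap C^{0,\theta}(\bar\Omega)$. Hence $L^2$ convergence of admissible states implies uniform convergence. The monotonicity of $f$ gives

$$\|y_u-y_v\|\le C\|u-v\|_{H^{-1}(\Omega)}\qquad\forall u,v\in U_{\rm ad}.\tag{2.2}$$

The next lemma controls the oscillation of a solution across any one of its level sets.

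**Lemma 1** *Let $\varphi\in H_0^1(\Omega)$ satisfy $A^*\varphi=g\in L^2(\Omega)$, and let $t\in\mathbb R$ and $h>0$. There is a function $G\ge0$ with*

$$\|G\|_{L^1(\Omega)}\le C(n,\lambda_A,\Lambda_A)\,h^2\|g\|_{L^1(\Omega)}$$

*such that*

$$\varphi(x)-\varphi(x')\le G(x)+G(x')\tag{2.3}$$

*whenever $x,x'\in\Omega$, $|x-x'|\le h$ and $\varphi(x')\le t\le\varphi(x)$.*

*Proof* Extend $\varphi$ by zero and $a_{ij}$ by $\lambda_A\delta_{ij}$ to $\mathbb R^n$. Let $v$ be either of the nonnegative continuous functions $(\varphi-t)^\pm$.

*Step 1.* We claim that

$$|a(\zeta,v)|\le6\|g\|_{L^1(\Omega)}\|\zeta\|_{L^\infty}\qquad\forall\zeta\in H^1_{\rm loc}(\mathbb R^n)\cap L^\infty(\mathbb R^n).\tag{2.4}$$

For $s\ge0$ put $v_s=(\varphi-s)^+$ and $\theta_\epsilon=\min\{v_s/\epsilon,1\}$. If $\zeta\ge0$, we test the equation with $\zeta\theta_\epsilon\in H_0^1(\Omega)$. The term containing $\nabla\theta_\epsilon$ is nonnegative, so

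$$\int_\Omega\theta_\epsilon\sum_{i,j}a_{ij}\partial_i\zeta\,\partial_j\varphi\,dx\le\int_\Omega|g|\zeta\,dx.$$

Letting $\epsilon\to0$ gives $a(\zeta,v_s)\le\int_\Omega|g|\zeta\,dx$. For general $\zeta$, apply this to $\|\zeta\|_{L^\infty}\pm\zeta$ to obtain $|a(\zeta,v_s)|\le2\|g\|_{L^1}\|\zeta\|_{L^\infty}$. The same holds with $-\varphi$ in place of $\varphi$. For $t\ge0$, (2.4) now follows from

$$(\varphi-t)^-=(\varphi-t)^+-\varphi^++\varphi^-+t.$$

The case $t<0$ is symmetric.

*Step 2.* Let $B_k$ be the balls of radius $8h$ that meet $\Omega$ and have their centers in $(h/\sqrt n)\mathbb Z^n$. Their overlap is bounded in terms of $n$. Define $H_k\in v+H_0^1(B_k)$ and $\zeta_k\in H_0^1(B_k)$ by

$$a(\psi,H_k)=0,\qquad a(\zeta_k,\psi)=\int_{B_k}\operatorname{sign}(v-H_k)\,\psi\,dx\qquad\forall\psi\in H_0^1(B_k).$$

The maximum principle gives $H_k\ge0$. By [11, Theorem 8.16] and scaling, $\|\zeta_k\|_{L^\infty}\le Ch^2$. Moreover,

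$$\|v-H_k\|_{L^1(B_k)}=a(\zeta_k,v-H_k)=a(\zeta_k,v).$$

Thus, by (2.4), the function $G_v=\sum_k|v-H_k|\mathbf 1_{B_k}$ satisfies

$$\|G_v\|_{L^1(\mathbb R^n)}=a\Big(\sum_k\zeta_k,v\Big)\le Ch^2\|g\|_{L^1(\Omega)}.$$

*Step 3.* If $x,x'\in\Omega$ and $|x-x'|\le h$, both points lie within distance $3h/2$ of the center of some $B_k$. Harnack's inequality [11, Theorem 8.20] gives $H_k(x)\le C_HH_k(x')$. If in addition $v(x')=0$, then

$$v(x)\le G_v(x)+C_HH_k(x')\le G_v(x)+C_HG_v(x').$$

Apply this to $v=(\varphi-t)^+$, and to $v=(\varphi-t)^-$ with the two points exchanged. Adding the results gives (2.3) with $G=(1+C_H)(G_{(\varphi-t)^+}+G_{(\varphi-t)^-})$. ∎

## 3 Optimality conditions and quadratic growth

From now on $\bar u\in U_{\rm ad}$, with state $\bar y$, is a control for which there exist $\kappa,\varepsilon>0$ such that

$$J(\bar u)+\frac\kappa2\|y_u-\bar y\|^2\le J(u)\qquad\forall u\in U_{\rm ad}\text{ with }\|y_u-\bar y\|_{L^\infty(\Omega)}<\varepsilon.\tag{3.1}$$

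In the setting of [5], this follows from the second order sufficient condition imposed there; see [4] and [5, Theorem 5]. If $f=0$ and $L=\frac12(y-y_d)^2$, every solution of (P) satisfies (3.1) with $\kappa=1$ and any $\varepsilon$.

Let $\bar\varphi\in H_0^1(\Omega)\cap C(\bar\Omega)$ solve $A^*\bar\varphi+f_y(x,\bar y)\bar\varphi=L_y(x,\bar y)$. With $\ell(x,y)=L(x,y)-\bar\varphi(x)f(x,y)$, this reads

$$A^*\bar\varphi=\bar g:=\ell_y(\cdot,\bar y)\in L^2(\Omega).$$

We set $\sigma=\big||\bar\varphi|-\mu\big|$ and

$$d(x,s)=\bar\varphi(x)(s-\bar u(x))+\mu(|s|-|\bar u(x)|),\qquad\mathcal D(u)=\int_\Omega d(x,u(x))\,dx,$$

$$\mathcal R(y)=\int_\Omega\big[\ell(x,y)-\ell(x,\bar y)-\bar g\,(y-\bar y)\big]dx.$$

Then $\mathcal R(\bar y)=0$. On bounded subsets of $L^\infty(\Omega)$, the Lipschitz continuity of $\ell_y$ gives

$$|\mathcal R(y)-\mathcal R(y')|\le C\big(\|y-\bar y\|+\|y'-\bar y\|\big)\|y-y'\|.\tag{3.2}$$

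**Lemma 2** *For all $u\in U_{\rm ad}$, a.e. $x\in\Omega$ and all $s\in[\alpha,\beta]$,*

$$J(u)-J(\bar u)=\mathcal D(u)+\mathcal R(y_u),\tag{3.3}$$

$$d(x,s)\ge\sigma(x)|s-\bar u(x)|.\tag{3.4}$$

*If $\|y_u-\bar y\|_{L^\infty(\Omega)}<\varepsilon$, then also*

$$\mathcal D(u)+\|y_u-\bar y\|^2\le C\big(J(u)-J(\bar u)\big).\tag{3.5}$$

*Proof* Testing the state equations with $\bar\varphi$ gives

$$(\bar\varphi,u-\bar u)=(\bar g,y_u-\bar y)+(f(\cdot,y_u)-f(\cdot,\bar y),\bar\varphi),$$

which is (3.3). By convexity of $\mathcal D$, (2.2) and (3.2), for small $t>0$ we have

$$0\le J(\bar u+t(u-\bar u))-J(\bar u)\le t\,\mathcal D(u)+Ct^2.$$

Hence $\mathcal D\ge0$ on $U_{\rm ad}$, and for a.e. $x$ the value $\bar u(x)$ minimizes $s\mapsto\bar\varphi(x)s+\mu|s|$ on $[\alpha,\beta]$. This function is convex, and its slopes $\bar\varphi(x)\pm\mu$ have modulus at least $\sigma(x)$. This proves (3.4). Finally, (3.5) follows from (3.1)–(3.3). ∎

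## 4 Discretization of the control problem

Let $0<h\le1$. The controls are described by finitely many measurable functions $\psi_i\ge0$ with

$$\sum_i\psi_i=1\text{ in }\Omega,\qquad\operatorname{diam}(\operatorname{supp}\psi_i)\le h,\qquad m_i=\int_\Omega\psi_i\,dx>0.$$

We put $U_h=\operatorname{span}\{\psi_i\}$ and $U_{h,\rm ad}=\{\sum_iu_i\psi_i:\alpha\le u_i\le\beta\}$. This covers piecewise constant and continuous piecewise linear controls, with no condition on the shape or relative size of the cells.

The state space $Y_h$ is any finite dimensional subspace of $H_0^1(\Omega)\cap L^\infty(\Omega)$. We denote by $\eta_h$ the smallest number such that

$$\inf_{v_h\in Y_h}\|\nabla(z-v_h)\|\le\eta_h\|g\|$$

whenever $g\in L^2(\Omega)$ and $z\in H_0^1(\Omega)$ solves $Az=g$ or $A^*z=g$. Taking $v_h=0$ shows that $\eta_h\le C$.

The discrete state $y_h(u)\in Y_h$ is the unique solution of

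$$a(y_h,v_h)+(f(\cdot,y_h),v_h)=(u,v_h)\qquad\forall v_h\in Y_h,$$

and the discrete problem is

$$\min_{u_h\in U_{h,\rm ad}}J_h(u_h)=\int_\Omega L(x,y_h(u_h))\,dx+\mu\|u_h\|_{L^1(\Omega)}.\tag{P$_h$}$$

We need one more hypothesis.

**(A4)** Either $\|y_h(u)\|_{L^\infty(\Omega)}$ is bounded uniformly in $h$ and $u\in U_{\rm ad}$, or the constants $C_M$ in (A2) and (A3) do not depend on $M$.

In both cases, (3.2) and the Lipschitz bound for $f$ apply to continuous and discrete states with fixed constants. The first alternative holds in the setting of [5], by [5, Lemma 3], and in Theorem 3 below. The second can always be enforced without changing (P): continue $f$ and $L$ affinely in $y$ outside an interval containing the values of all admissible states.

Let $R_h:H_0^1(\Omega)\to Y_h$ be defined by $a(v_h,\phi-R_h\phi)=0$ for all $v_h\in Y_h$.

**Lemma 3** *Assume (A4). For $u\in U_{\rm ad}$ and $\phi\in H_0^1(\Omega)$ with $A^*\phi\in L^2(\Omega)$,*

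$$\|y_u-y_h(u)\|\le C\eta_h^2,\qquad\|\phi-R_h\phi\|\le C\eta_h^2\|A^*\phi\|.\tag{4.1}$$

*Proof* The difference $v=y_u-y_h(u)$ satisfies $a(v,v_h)+(cv,v_h)=0$ on $Y_h$, with a function $0\le c\le C$. Since $\|Ay_u\|\le C$, Céa's lemma gives $\|\nabla v\|\le C\eta_h$. Let $A^*p+cp=v$, so that $\|A^*p\|\le C\|v\|$. For the best approximation $p_h\in Y_h$ of $p$,

$$\|v\|^2=a(v,p-p_h)+(cv,p-p_h)\le C\eta_h^2\|v\|.$$

The second bound is proved in the same way, with $c=0$ and the roles of $A$ and $A^*$ exchanged. ∎

We use the quasi-interpolant of Carstensen [3],

$$\Pi_hu(x)=\int_\Omega K_h(x,x')u(x')\,dx',\qquad K_h(x,x')=\sum_i\frac{\psi_i(x)\psi_i(x')}{m_i}.$$

The kernel is symmetric and nonnegative, has integral one in each variable, and vanishes for $|x-x'|>h$. Consequently $\Pi_h$ is a self-adjoint contraction in $L^2(\Omega)$. It maps $U_{\rm ad}$ into $U_{h,\rm ad}$.

**Lemma 4** *With constants independent of $h$ and of the functions $\psi_i$,*

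$$\|u-\Pi_hu\|_{H^{-1}(\Omega)}\le Ch\|u\|\qquad\forall u\in L^2(\Omega),\tag{4.2}$$

$$\mathcal D(\Pi_h\bar u)\le C(n,\lambda_A,\Lambda_A)(\beta-\alpha)\|\bar g\|_{L^1(\Omega)}\,h^2.\tag{4.3}$$

*In particular, $\|y_{\Pi_h\bar u}-\bar y\|\le Ch$ and $J(\Pi_h\bar u)-J(\bar u)\le Ch^2$.*

*Proof* Extend $v\in H_0^1(\Omega)$ by zero and let $v^h$ be its mollification with radius $h$. Then $\|v-v^h\|\le h\|\nabla v\|$ and

$$|v^h(x)-\Pi_hv^h(x)|\le h\sup_{B_h(x)}|\nabla v^h|\le Ch^{1-n}\int_{B_{2h}(x)}|\nabla v|\,dx'.$$

By Young's convolution inequality,

$$\|v-\Pi_hv\|\le2\|v-v^h\|+\|v^h-\Pi_hv^h\|\le Ch\|\nabla v\|.$$

Duality gives (4.2).

Since $d(x,\cdot)$ is convex and nonnegative on $[\alpha,\beta]$, Jensen's inequality yields

$$\begin{aligned}\mathcal D(\Pi_h\bar u)&\le\iint K_h(x,x')\big[d(x,\bar u(x'))+d(x',\bar u(x))\big]\,dx\,dx'\\&=\iint K_h(x,x')\big(\bar\varphi(x)-\bar\varphi(x')\big)\big(\bar u(x')-\bar u(x)\big)\,dx\,dx'.\end{aligned}$$

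For $p$ in a connected component of $\mathbb R\setminus\{-\mu,\mu\}$, the minimizer of $ps+\mu|s|$ on $[\alpha,\beta]$ is unique and does not depend on $p$. Hence the integrand vanishes unless $\mu$ or $-\mu$ belongs to the closed interval with endpoints $\bar\varphi(x)$ and $\bar\varphi(x')$. Let $G$ be the sum of the functions given by Lemma 1 for $\bar\varphi$ and $t=\pm\mu$. Then

$$\mathcal D(\Pi_h\bar u)\le(\beta-\alpha)\iint K_h(x,x')\big(G(x)+G(x')\big)\,dx\,dx'=2(\beta-\alpha)\|G\|_{L^1(\Omega)}.$$

This proves (4.3). The last assertions follow from (2.2), (3.2) and (3.3). ∎

## 5 Error estimates for the states

The estimates apply to every $\bar u_h\in U_{h,\rm ad}$ such that

$$\|y_{\bar u_h}-\bar y\|_{L^\infty(\Omega)}<\varepsilon\qquad\text{and}\qquad J_h(\bar u_h)\le J_h(\Pi_h\bar u).\tag{5.1}$$

Theorem 1 shows that (P$_h$) has local minimizers of this kind. Given such a control, we write $\bar y_h=y_h(\bar u_h)$ and

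$$E_h^2=\mathcal D(\bar u_h)+\|y_{\bar u_h}-\bar y\|^2+h^2,$$

$$e=\bar u_h-\Pi_h\bar u,\qquad z=A^{-1}e,\qquad w=\bar\varphi-R_h\bar\varphi.$$

Note that $h\le E_h\le C$, $|e|\le\beta-\alpha$ and $(w,e)=a(z,w)$.

**Lemma 5** *Under (A4), (3.1) and (5.1),*

$$\int_\Omega\sigma|e|\,dx+\|z\|^2\le CE_h^2,\qquad\|\bar y_h-\bar y\|\le E_h+C\eta_h^2,\tag{5.2}$$

$$E_h^2\le C\big(h^2+\eta_h^4+|(w,e)|\big).\tag{5.3}$$

*Proof* Put $\tilde u=\Pi_h\bar u$ and $\tilde y_h=y_h(\tilde u)$. By (3.4), $\int_\Omega\sigma|e|\,dx\le\mathcal D(\bar u_h)+\mathcal D(\tilde u)$. Also,

$$z=y_{\bar u_h}-y_{\tilde u}+A^{-1}\big(f(\cdot,y_{\bar u_h})-f(\cdot,y_{\tilde u})\big).$$

So (5.2) follows from Lemmas 3 and 4.

Testing the discrete state equations with $R_h\bar\varphi=\bar\varphi-w$ gives

$$(\bar\varphi-w,e)=(\bar g,\bar y_h-\tilde y_h)+(f(\cdot,\bar y_h)-f(\cdot,\tilde y_h),\bar\varphi-w).$$

Therefore

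$$\begin{aligned}J_h(\bar u_h)-J_h(\tilde u)={}&\mathcal D(\bar u_h)-\mathcal D(\tilde u)+\mathcal R(\bar y_h)-\mathcal R(\tilde y_h)\\&-(w,e)+(f(\cdot,\bar y_h)-f(\cdot,\tilde y_h),w).\end{aligned}$$

The left-hand side is nonpositive. Comparing with (3.3), and using (3.2), (4.1) and $\|y_{\tilde u}-\bar y\|\le CE_h$, we get

$$\begin{aligned}J(\bar u_h)-J(\tilde u)&\le(w,e)+|\mathcal R(y_{\bar u_h})-\mathcal R(\bar y_h)|+|\mathcal R(y_{\tilde u})-\mathcal R(\tilde y_h)|+C\|w\|\,\|\bar y_h-\tilde y_h\|\\&\le|(w,e)|+C\eta_h^2(E_h+\eta_h^2).\end{aligned}$$

Now add $J(\tilde u)-J(\bar u)\le Ch^2$, and apply (3.5) and Young's inequality. ∎

**Theorem 1** *Assume (A1)–(A4) and (3.1). Every $\bar u_h\in U_{h,\rm ad}$ satisfying (5.1) obeys*

$$\|\bar y_h-\bar y\|_{L^2(\Omega)}+E_h\le C(h+\eta_h).\tag{5.4}$$

*If $\eta_h\to0$ as $h\to0$, then for all small $h$ there is a local minimizer of* (P$_h$) *satisfying (5.1).*

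*Proof* By (4.1), $|(w,e)|\le C\eta_h^2$. Hence (5.4) follows from Lemma 5.

By Lemma 4, for small $h$ the compact set

$$\{u_h\in U_{h,\rm ad}:\|y_{u_h}-\bar y\|_{L^\infty(\Omega)}\le\varepsilon/2\}$$

contains $\Pi_h\bar u$. A minimizer $\bar u_h$ of $J_h$ on this set satisfies (5.1). By (5.4), $y_{\bar u_h}\to\bar y$ in $L^2(\Omega)$, and therefore uniformly. The additional constraint is thus inactive for small $h$. ∎

*Remark 1* (The setting of [5].) There $\eta_h\le Ch$, and the meshes cover a subdomain $\Omega_h$. Complete the $\psi_i$ by characteristic functions of small pieces of $\Omega\setminus\Omega_h$, which do not affect the discrete state. Extend $\bar u_h$ to these pieces by the point of $[\alpha,\beta]$ closest to zero. The proof of [5, Theorem 7] verifies (5.1) for the sequences considered there. So that theorem holds with $h$ in place of $\sqrt h$.

*Remark 2* (Rough coefficients.) By (4.2), the space $Y_h=A^{-1}U_h+(A^*)^{-1}U_h$, of dimension at most $2\dim U_h$, satisfies $\eta_h\le Ch$ under (A1) alone. For computable localized spaces of a similar type, see [14]. If $f=0$ and $L=\frac12(y-y_d)^2$, the constant in (5.4) depends only on $\Omega,\lambda_A,\Lambda_A,\alpha,\beta$ and a bound for $\|y_d\|$. The control mesh therefore need not resolve the oscillations of the coefficients.

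On a nonconvex polytope with quasi-uniform meshes, $\eta_h$ is in general not $O(h)$, and $(w,e)$ has to be estimated more carefully. For the rest of this section we assume the following.

**(T)** $\Omega$ is a Lipschitz polytope, and $Y_h$ consists of the continuous piecewise linear functions vanishing on $\Gamma$, on a shape regular family of conforming simplicial meshes with element diameters at most $h$.

The Lagrange interpolant is denoted by $I_h$. The next lemma is a version of the local energy estimates of [15,9]. It is proved in Appendix A.

**Lemma 6** *Assume (T). Let $\omega\in C^\infty(\bar\Omega)$, let $W\subset\mathbb R^n$ be an open neighborhood of its support, and let $\phi\in H_0^1(\Omega)\cap C(\bar\Omega)\cap H^2(\Omega\cap W)$. For small $h$,*

$$\|\omega\nabla(\phi-R_h\phi)\|\le C\big(h\|\phi\|_{H^2(\Omega\cap W)}+\|\phi-R_h\phi\|\big).$$

If $\mu>0$, the switching set $S=\{x\in\bar\Omega:|\bar\varphi(x)|=\mu\}$ is a compact subset of $\Omega$. It may have positive measure.

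**Theorem 2** *Assume (A1)–(A4), (T) and (3.1). Let $\mu>0$, and suppose that the $a_{ij}$ are Lipschitz in an open set $W$ with $S\subset W\subset\Omega$. For small $h$, every $\bar u_h\in U_{h,\rm ad}$ satisfying (5.1) obeys*

$$\|\bar y_h-\bar y\|_{L^2(\Omega)}+E_h\le C(h+\eta_h^2).$$

*Proof* Choose $\chi,\omega\in C_c^\infty(W)$ with $\chi=1$ near $S$ and $\omega=1$ near $\operatorname{supp}\chi$. Choose $\vartheta\in C^\infty(\bar\Omega)$ vanishing near $S$ and equal to one on $\operatorname{supp}(1-\chi)$.

On $\operatorname{supp}\vartheta$ the function $\sigma$ has a positive lower bound. Since $e$ is bounded, (5.2) gives $\|\vartheta e\|\le CE_h$. Testing $Az=e$ with $\vartheta^2z$ yields Caccioppoli's inequality

$$\|\vartheta\nabla z\|\le C\big(\|\vartheta e\|+\|z\|\big).\tag{5.5}$$

Hence the function

$$A((1-\chi)z)=(1-\chi)e+\sum_{i,j}\big[a_{ij}\partial_iz\,\partial_j\chi+\partial_j(a_{ij}z\,\partial_i\chi)\big]$$

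has $L^2$ norm at most $CE_h$. By (4.1),

$$|a((1-\chi)z,w)|\le C\eta_h^2E_h.$$

Interior regularity [11, Theorem 8.8] gives $\|\chi z\|_{H^2(\Omega)}\le C\|e\|\le C$ and $\bar\varphi\in H^2_{\rm loc}(W)$. For small $h$, we have $\omega=1$ on the support of $\chi z-I_h(\chi z)$. Galerkin orthogonality and Lemma 6 then give

$$|a(\chi z,w)|=|a(\chi z-I_h(\chi z),w)|\le Ch\|\omega\nabla w\|\le Ch(h+\eta_h^2).$$

We insert both bounds into (5.3) and conclude with Young's inequality and (5.2). ∎

**Theorem 3** *Assume (A1)–(A3), (3.1) and (T) with quasi-uniform meshes. Suppose that one of the following holds:*

*(a) $\mu>0$ and $a_{ij}\in C^{0,1}(\bar\Omega)$;*

*(b) $\mu=0$, $n=2$, $A=-\Delta$ and $L_y(\cdot,0)\in L^p(\Omega)$ for some $p>2$.*

*Then (A4) holds and, for small $h$, every $\bar u_h\in U_{h,\rm ad}$ satisfying (5.1) obeys*

$$\|\bar y_h-\bar y\|_{L^2(\Omega)}+E_h\le Ch.$$

*Proof* *Part I: preliminaries and case (a).* For symmetric Lipschitz coefficients on a Lipschitz domain, $A^{-1}$ is bounded from $L^2(\Omega)$ to $B^{3/2}_{2,\infty}(\Omega)=(H^1(\Omega),H^2(\Omega))_{1/2,\infty}$; see Savaré [17]. A Lipschitz antisymmetric part $b_{ij}$ only adds the $L^2$ term $\sum(\partial_jb_{ij})\partial_iy$ to the right-hand side, so symmetry is not needed. Interpolating the $H^1$ and $H^2$ error bounds of the Scott–Zhang operator $P_h$ [18], we obtain

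$$\eta_h\le Ch^{1/2}.\tag{5.6}$$

To verify (A4), let $k\le h$ be the mesh size and put $v_h=P_hy_u$. The functions $v_h$ are uniformly bounded. Test the continuous and discrete state equations with $y_h(u)-v_h$ and use the monotonicity of $f$. This gives

$$\|\nabla(y_h(u)-v_h)\|\le C\big(\|\nabla(y_u-v_h)\|+\|f(\cdot,y_u)-f(\cdot,v_h)\|\big)\le Ck^{1/2}.$$

The inverse inequality $\|v\|_{L^\infty(\Omega)}\le Ck^{-1/2}\|\nabla v\|$ on $Y_h$ now yields (A4). Case (a) follows from Theorem 2 and (5.6).

*Part II: case (b).* By Lemma 5 and (5.6), it suffices to prove

$$|a(z,w)|\le ChE_h.\tag{5.7}$$

Let $x_j$ be the reentrant corners, with angles $\pi/\lambda_j$, $\frac12<\lambda_j<1$, and polar coordinates $(r_j,\theta_j)$. Fix a smooth function $\zeta$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For a small $\rho_0>0$ put

$$s_j=\zeta(r_j/\rho_0)\,r_j^{\lambda_j}\sin(\lambda_j\theta_j).$$

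We use the following classical decomposition [12, Chapter 4]. If $q\ge2$ is close enough to $2$, every $v\in H_0^1(\Omega)$ with $\Delta v\in L^q(\Omega)$ can be written uniquely as

$$v=v^0+\sum_jc_j(v)s_j,\qquad\|v^0\|_{W^{2,q}(\Omega)}+\sum_j|c_j(v)|\le C\|\Delta v\|_{L^q(\Omega)}.\tag{5.8}$$

We also use the standard bound $\|\nabla(s_j-I_hs_j)\|\le Ch^{\lambda_j}$.

For $\rho\le\rho_0$ let $s^*_{j,\rho}=\zeta(r_j/\rho)\,r_j^{-\lambda_j}\sin(\lambda_j\theta_j)$. Green's formula gives the usual representation

$$\pi c_j(z)=\int_\Omega\big(e\,s^*_{j,\rho}+z\,\Delta s^*_{j,\rho}\big)\,dx,\tag{5.9}$$

where $\|s^*_{j,\rho}\|_{L^1(\Omega)}\le C\rho^{2-\lambda_j}$ and $\|\Delta s^*_{j,\rho}\|\le C\rho^{-1-\lambda_j}$. With $\rho=h^{1/3}$ and (5.2), we find

$$h^{\lambda_j}|c_j(z)|\le C\big(h^{(2+2\lambda_j)/3}+h^{(2\lambda_j-1)/3}E_h\big)\le CE_h.\tag{5.10}$$

Together with (5.8) for $q=2$, this gives $\|\nabla(z-I_hz)\|\le CE_h$.

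Since $\bar g\in L^p(\Omega)$, we can decompose $\bar\varphi$ with some $q>2$. Accordingly, write

$$w=w^0+\sum_jc_j(\bar\varphi)w_j,\qquad w^0=\bar\varphi^0-R_h\bar\varphi^0,\qquad w_j=s_j-R_hs_j.$$

Céa's lemma, (4.1) and (5.6) give

$$\|\nabla w^0\|\le Ch,\qquad\|\nabla w_j\|\le Ch^{\lambda_j},\qquad\|w_j\|\le Ch.$$

In particular, $|a(z,w^0)|=|a(z-I_hz,w^0)|\le ChE_h$.

It remains to bound $a(z,w_j)$ when $c_j(\bar\varphi)\ne0$. We drop the index from $r_j,\theta_j,\lambda_j$. The function $\bar\varphi^0$ is Lipschitz and vanishes on $\Gamma$. Near $x_j$, the distance to $\Gamma$ is comparable to $r\sin(\lambda\theta)$. As $\lambda<1$, the singular term dominates, and there is $\rho_1\le\rho_0/4$ such that

$$\sigma=|\bar\varphi|\ge c\,r^\lambda\sin(\lambda\theta)\ge c'\operatorname{dist}(x,\Gamma)\quad\text{in }B:=\Omega\cap B_{2\rho_1}(x_j).\tag{5.11}$$

Put $\chi=\zeta(r/\rho_1)$ and split $z=(1-\chi)z+\chi z$.

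The function $(1-\chi)z$ is the sum of $\sum_{i\ne j}c_i(z)s_i$ and a function bounded in $H^2(\Omega)$. By (5.10), its interpolation error is at most $CE_h$ in the energy norm. For small $h$ this error vanishes where $r<\rho_1/4$. Lemma 6, applied to $s_j$ with $\omega$ vanishing near $x_j$ and equal to one for $r\ge\rho_1/4$, gives

$$|a((1-\chi)z,w_j)|\le CE_h\big(h+\|w_j\|\big)\le ChE_h.$$

To treat $\chi z$, split $B$ according to whether $\operatorname{dist}(x,\Gamma)\le E_h$. By (5.2) and (5.11), $\int_B|e|\,dx\le CE_h$, and hence $\|e\|_{L^2(B)}\le CE_h^{1/2}$. Inequality (5.5), with a cutoff supported in $B_{2\rho_1}(x_j)$ and equal to one on $\operatorname{supp}\chi$, then yields $\|\Delta(\chi z)\|\le CE_h^{1/2}$. By (5.8),

$$\chi z=c_j(z)s_j+z^1,\qquad\|z^1\|_{H^2(\Omega)}\le CE_h^{1/2}.$$

Next use (5.9) with $\rho=\rho_1$, splitting the first integral at $r=E_h$. By (5.11) and (5.2),

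$$|c_j(z)|\le C\Big(E_h^{2-\lambda}+E_h^{-2\lambda}\int_\Omega\sigma|e|\,dx+\|z\|\Big)\le CE_h^{2-2\lambda}.$$

Since $h\le E_h$ and $\lambda>\frac12$, we conclude that

$$|a(\chi z,w_j)|=|a(\chi z-I_h(\chi z),w_j)|\le Ch^\lambda\big(h^\lambda E_h^{2-2\lambda}+hE_h^{1/2}\big)\le ChE_h.$$

This proves (5.7). ∎

## 6 Error estimates for the controls

We now add the structural assumption used in [5]:

$$\exists K>0,\ \gamma\in(0,1]:\qquad\operatorname{meas}\big\{x\in\Omega:\big||\bar\varphi(x)|-\mu\big|\le t\big\}\le Kt^\gamma\quad\forall t>0.\tag{6.1}$$

**Theorem 4** *Assume (A1)–(A4), (3.1) and (6.1). Every $\bar u_h\in U_{h,\rm ad}$ satisfying (5.1) obeys*

$$\|\bar u_h-\bar u\|_{L^1(\Omega)}\le CE_h^{\frac{2\gamma}{1+\gamma}},\qquad\|\bar y_h-\bar y\|_{L^2(\Omega)}+E_h\le C\Big(h+\eta_h^{\frac{2+2\gamma}{2+\gamma}}\Big).$$

*In particular, if $\eta_h\le Ch^{(2+\gamma)/(2+2\gamma)}$, or if the hypotheses of Theorem 3 hold, then for small $h$*

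$$\|\bar u_h-\bar u\|_{L^1(\Omega)}\le Ch^{\frac{2\gamma}{1+\gamma}},\qquad\|\bar y_h-\bar y\|_{L^2(\Omega)}\le Ch.\tag{6.2}$$

*Proof* Let $v$ be either $\bar u_h-\bar u$ or $e$. By (3.4), (5.2) and (6.1), for every $t>0$,

$$\|v\|_{L^1(\Omega)}\le(\beta-\alpha)Kt^\gamma+t^{-1}\int_\Omega\sigma|v|\,dx\le C\big(t^\gamma+t^{-1}E_h^2\big).$$

The choice $t=E_h^{2/(1+\gamma)}$ gives the first estimate. It also gives $\|e\|\le CE_h^{\gamma/(1+\gamma)}$, and hence $|(w,e)|\le C\eta_h^2E_h^{\gamma/(1+\gamma)}$. The second estimate follows from Lemma 5 and Young's inequality. ∎

*Remark 3* For every $\gamma<1$, both orders in (6.2) exceed those of [5, Theorem 9]. The control exponent is the one in [13, Theorem 4.10]. Here it is obtained without a regularity hypothesis on the switching set, and it covers the rough and nonconvex situations of Remark 2 and Theorem 3.

## 7 A lower bound

Take $A=-\Delta$, $f=0$, $L=\frac12(y-y_d)^2$, $\alpha=0$, $\beta=2$ and any $\mu\ge0$. Let $\Omega$ contain the closure of $Q=(0,1)^n$. The optimal state is unique, and we denote it by $\bar y[y_d]$. Following the usual strategy of information-based complexity [19], we construct two targets that a given method cannot distinguish.

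**Theorem 5** *For this problem there are $y_d^0\in L^\infty(\Omega)$ and $c>0$ with the following property. For every $N\ge1$ and all linear functionals $\Lambda_1,\dots,\Lambda_N$ on $L^\infty(\Omega)$, there is a target $y_d$ such that*

$$\|y_d-y_d^0\|_{L^\infty(\Omega)}\le1,\qquad\Lambda_ly_d=\Lambda_ly_d^0\ \ (1\le l\le N),\qquad\|\bar y[y_d]-\bar y[y_d^0]\|\ge cN^{-1/n}.$$

*Proof* *Step 1: the reference target.* Choose $\varphi_0\in C_c^\infty(\Omega)$ with $\varphi_0\ge-\mu$ in $\Omega$ and $\varphi_0=-\mu$ in $Q$. Put $u_0=\mathbf 1_Q$, $y_0=y_{u_0}$ and $y_d^0=y_0+\Delta\varphi_0$. For $y_d=y_d^0+\Delta\phi$ with $\phi\in C_c^\infty(Q)$, integration by parts gives

$$J(u)-J(u_0)=\frac12\|y_u-y_0\|^2+\int_{\Omega\setminus Q}(\varphi_0+\mu)u\,dx+\int_Q\phi\,(u-1)\,dx.\tag{7.1}$$

The middle term is nonnegative on $U_{\rm ad}$. In particular, $\bar y[y_d^0]=y_0$.

*Step 2: the perturbation.* Fix a nonzero $s_0\in C_c^\infty(Q)$ supported in $\{x_1<1/4\}$, with $0\le s_0\le1$. Define $\delta$ by $\int_Qs_0\,dx=44\delta$. Fix $b\in C_c^\infty(Q)$ and $b_0>0$ such that $0\le b\le b_0$, $|\Delta b|\le1/3$, and $b=b_0$ on a set of measure at least $1-\delta$. Extend $s_0$ and $b$ periodically.

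For positive integers $p,q$ to be chosen, put $m=qp$ and $k=4qp^2$. Divide $Q$ into large cubes of side $1/m$ and into small cubes of side $1/k$. On $Q$ define

$$s(x)=s_0(mx),\qquad\tau(x)=\operatorname{sign}\cos(2\pi mx_1).$$

Functions defined on $Q$ are extended to $\Omega$ by zero. The function $\tau$ is constant on each small cube, equals one on $\operatorname{supp}s$, and is orthogonal to the affine functions on each large cube.

For $\xi$ constant on each small cube, let $\phi_\xi(x)=k^{-2}\xi(x)b(kx)$. Consider the set of all such $\xi$ that are orthogonal to the affine functions on each large cube and satisfy

$$-3\le\tau\xi\le1,\qquad(\xi,s)=0,\qquad\Lambda_l(\Delta\phi_\xi)=0\ \ (1\le l\le N).$$

This is a compact polytope containing $0$, and its definition involves $N'=N+1+(n+1)m^n$ linear equations. Take $p=\lceil C_0N^{1/(2n)}\rceil$, with $C_0=C_0(n,\delta)$ so large that $N'\le\delta k^n$.

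Let $\xi$ be a vertex of the polytope. Then $\tau\xi\in\{-3,1\}$ on all but at most $N'$ small cubes. These exceptional cubes have total measure at most $\delta$. Set $\phi=\phi_\xi$ and $y_d=y_d^0+\Delta\phi$. The first two assertions hold by construction.

*Step 3: the optimal control for $y_d$.* Put $v^*=-(\tau+\xi)/2$. Then $|v^*|\le1$ and $(v^*,s)=-22\delta$. Outside the exceptional cubes, $v^*=-\operatorname{sign}\xi$ and $|\xi|\ge1$ in $Q$.

Since $v^*$ is orthogonal to the affine functions on each large cube, the Bramble–Hilbert lemma and interior regularity give

$$|(A^{-1}v^*,g)|=|(v^*,A^{-1}g)|\le Cm^{-2}\|A^{-1}g\|_{H^2(Q)}\le Cm^{-2}\|g\|\qquad\forall g\in L^2(\Omega).$$

Let $u_0+\bar v$ be optimal for $y_d$, so that $|\bar v|\le1$ in $Q$. Comparison with $u_0+v^*$ in (7.1) yields

$$\int_Q\phi\,(\bar v-v^*)\,dx\le\frac12\|A^{-1}v^*\|^2\le C_1m^{-4},$$

where $C_1$ depends only on $\Omega$.

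On the exceptional cubes, the integrand has modulus at most $6b_0k^{-2}$. On the other cubes it equals $|\phi||\bar v-v^*|$. These other cubes contain a set $Q'$ with $\operatorname{meas}(Q\setminus Q')\le2\delta$ on which $|\phi|\ge b_0k^{-2}$. Hence

$$\|\bar v-v^*\|_{L^1(Q)}\le4\delta+6\delta+\frac{C_1k^2}{b_0m^4}=10\delta+\frac{16C_1}{b_0q^2}\le11\delta,$$

once $q$ is fixed large enough, independently of $N$. It follows that

$$11\delta\le|(\bar v,s)|=|(\bar y[y_d]-y_0,\Delta s)|\le Cm^2\|\bar y[y_d]-y_0\|.$$

Since $m^2\le CN^{1/n}$, the proof is complete. ∎

*Remark 4* (Optimality.) Suppose that a deterministic method accesses $y_d$ through $N$ linear functionals, possibly chosen adaptively. Apply Theorem 5 to the functionals it selects for $y_d^0$. The method returns the same answer for both targets, so its error is at least $\frac c2N^{-1/n}$ for one of them.

This applies to (P$_h$) with $N=\dim Y_h$, whatever the control space. If $h+\eta_h\le CN^{-1/n}$, the uniform bound of Remark 2 is therefore of optimal order. Taking linear elements on a convex polytope and a much finer control mesh also shows that $\eta_h$ cannot be replaced in that uniform bound by $\eta_h^\theta$ with $\theta>1$.

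## A Appendix: proof of Lemma 6

We follow the superapproximation argument of [9]. Let $W_h$ be the union of the elements meeting $\operatorname{supp}\omega$. For small $h$, it is contained in $W$. Put

$$\zeta=\phi-I_h\phi,\qquad\xi=I_h\phi-R_h\phi,\qquad\tau=\omega^2\xi-I_h(\omega^2\xi),$$

$$X=\|\omega\nabla\xi\|,\qquad Y=\|\xi\|_{L^2(W_h)},\qquad Z=\|\zeta\|_{H^1(W_h)}\le Ch\|\phi\|_{H^2(\Omega\cap W)}.$$

The function $\tau$ vanishes outside $W_h$. On an element $T$ of diameter $h_T$ the function $\xi$ is affine, so

$$\|\nabla\tau\|_{L^2(T)}\le Ch_T|\omega^2\xi|_{H^2(T)}\le Ch_T\big(\|\xi\|_{L^2(T)}+\|\omega\nabla\xi\|_{L^2(T)}\big).$$

Galerkin orthogonality, tested with $I_h(\omega^2\xi)\in Y_h$, gives

$$a(\omega^2\xi,\xi)=a(\tau,\xi)+a(\tau-\omega^2\xi,\zeta).$$

The left-hand side is at least $\lambda_AX^2-CXY$. By the inverse inequality $h_T\|\nabla\xi\|_{L^2(T)}\le C\|\xi\|_{L^2(T)}$, the right-hand side is at most $C(X+Y)(Y+Z)$. Therefore $X\le C(Y+Z)$. Since $\phi-R_h\phi=\zeta+\xi$ and $Y\le\|\phi-R_h\phi\|+Z$, the lemma follows. ∎

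## References

1. Apel, T., Mateos, M., Pfefferer, J., Rösch, A.: Error estimates for Dirichlet control problems in polygonal domains. arXiv:1704.08843 (2017)
2. Brezis, H., Ponce, A.C.: Kato's inequality up to the boundary. Commun. Contemp. Math. **10**, 1217–1241 (2008)
3. Carstensen, C.: Quasi-interpolation and a posteriori error analysis in finite element methods. M2AN Math. Model. Numer. Anal. **33**, 1187–1202 (1999)
4. Casas, E., Mateos, M.: Critical cones for sufficient second order conditions in PDE constrained optimization. SIAM J. Optim. **30**, 585–603 (2020)
5. Casas, E., Mateos, M.: State error estimates for the numerical approximation of sparse distributed control problems in the absence of Tikhonov regularization. Vietnam J. Math. **49**, 713–738 (2021)
6. Casas, E., Wachsmuth, D., Wachsmuth, G.: Second-order analysis and numerical approximation for bang-bang bilinear control problems. SIAM J. Control Optim. **56**, 4203–4227 (2018)
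7. Chen, Y., Zeng, J., Liu, X., Zhang, L.: Optimal control for multiscale equations with rough coefficients. arXiv:1901.10624 (2019)
8. Deckelnick, K., Hinze, M.: A note on the approximation of elliptic control problems with bang-bang controls. Comput. Optim. Appl. **51**, 931–939 (2012)
9. Demlow, A., Guzmán, J., Schatz, A.H.: Local energy estimates for the finite element method on sharply varying grids. Math. Comp. **80**, 1–9 (2011)
10. Fuica, F., Jork, N.: Adaptive finite element method for an unregularized semilinear optimal control problem. arXiv:2505.04439 (2025)
11. Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order, 2nd edn. Springer, Berlin (1983)
12. Grisvard, P.: Elliptic Problems in Nonsmooth Domains. Pitman, Boston (1985)
13. Jork, N.: Finite element error analysis of affine optimal control problems. arXiv:2304.04882 (2023)
14. Målqvist, A., Peterseim, D.: Localization of elliptic multiscale problems. Math. Comp. **83**, 2583–2603 (2014)
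15. Nitsche, J.A., Schatz, A.H.: Interior estimates for Ritz–Galerkin methods. Math. Comp. **28**, 937–958 (1974)
16. Pieper, K., Vexler, B.: A priori error analysis for discretization of sparse elliptic optimal control problems in measure space. SIAM J. Control Optim. **51**, 2788–2808 (2013)
17. Savaré, G.: Regularity results for elliptic equations in Lipschitz domains. J. Funct. Anal. **152**, 176–201 (1998)
18. Scott, L.R., Zhang, S.: Finite element interpolation of nonsmooth functions satisfying boundary conditions. Math. Comp. **54**, 483–493 (1990)
19. Traub, J.F., Wasilkowski, G.W., Woźniakowski, H.: Information-Based Complexity. Academic Press, Boston (1988)
20. Veliov, V.M.: On the time-discretization of control systems. SIAM J. Control Optim. **35**, 1470–1486 (1997)
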